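# A Threshold for Root-n Estimation with Nonignorable Nonresponse under Gamma and Beta Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A flexible model for nonignorable nonresponse takes the log odds of response to be linear in a covariate and unspecified in the study variable, and fits a parametric regression to the respondents. Root-$n$ convergence has been stated for this model under routine conditions on the regression. We show that it depends on a numerical threshold. We assume bounded log odds, one response covariate and one instrument, with a joint density on a square that vanishes at most polynomially at the boundary. The two covariates move the two parameters of the respondents' distribution in independent directions.

For gamma regression with canonical or logarithmic link, let $\ell$ be the largest difference in shape between two covariate values with the same scale. The response coefficient is always identified, but it is root-$n$ estimable if and only if $\ell>1$. For $\ell<1$, the minimax rate lies between $n^{-1/2}e^{c\sqrt{\log n}}$ and $n^{-1/2}e^{C\sqrt{\log n}}$. For $\ell=1$ and a rectangular design satisfying a positivity condition, it is $(\log n/n)^{1/2}$. The same conclusions hold for the population mean if the instrument affects the shape and the covariate density satisfies a Fisher information condition. One estimator gives all the upper bounds. With canonical links, we also find the root-$n$ threshold for the response coefficient in beta regression, and show that normal and inverse Gaussian regressions have none.

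## 1 Introduction

When the chance of answering a survey question depends on the answer, the observed data determine the population distribution only under further assumptions. Much work has gone into finding assumptions that give identification and can be partly checked. Less is known about the accuracy that they allow.

Let $Y$ be the study variable, $X=(X_1,X_2)$ the fully observed covariates, and $\delta$ the indicator that $Y$ is observed. Following Wang et al. (2014), $X_2$ is called an instrument if response depends only on $(X_1,Y)$. Riddles et al. (2016) combine a parametric response model with a parametric model for $f(y\mid x,\delta=1)$, which can be compared with the data. Kim and Yu (2011) leave the effect of the covariates on response unspecified, but keep the log odds linear in $Y$. Sang and Morikawa (2018) instead take the log odds to be $\phi x_1+g(y)$ with $g$ unspecified. With a regular parametric model for the respondents, they state root-$n$ normality for estimators of $\phi$ and of parameters such as $\theta=E(Y)$.

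Recovering $g$ is an ill-posed inverse problem, and the general theory describes root-$n$ estimability through the range of an integral operator. Completeness gives identification (Miao et al., 2015), while root-$n$ estimation of a functional also requires a solution of an adjoint equation (Severini and Tripathi, 2012; Li et al., 2023). Bennett et al. (2023) construct root-$n$ estimators under a stronger range condition, and Graham and Rotnitzky (2026) study when such inference is locally reliable. For a parametric component, it is usual to assume that its direction lies outside the closure of the nonparametric directions (Ai and Chen, 2003; Chen et al., 2014). Breunig and Johannes (2016) derive minimax rates for linear functionals when the operator is comparable to a diagonal one in a given basis. These results do not say whether their conditions hold for a particular regression of the respondents.

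A count of dimensions suggests that $\phi$ should be easy to estimate, because the response rate is an observable function of two variables and $g$ is a function of one. We show that this count is misleading. Consider the example

$$
Y\mid x,\delta=1\sim\text{Gamma}\{\text{shape }2+\ell x_2,\ \text{scale }(1+x_1)^{-1}\},\qquad X_1\sim\text{Beta}(3,3),\quad X_2\sim U(0,1), \tag{1}
$$

with independent covariates and bounded $g$. The instrument is complete for every $\ell>0$. Nevertheless, the minimax rates for both $\phi$ and $\theta$ are as follows.

| | $\ell>1$ | $\ell=1$ | $0<\ell<1$ |
|---|---|---|---|
| Minimax rate | $O(n^{-1/2})$ | $(\log n/n)^{1/2}$ | $n^{-1/2}\exp\{\Theta(\sqrt{\log n})\}$ |

The lower bounds hold even if the respondents' distribution and the covariate distribution are known and $g$ is analytic. The upper bounds need none of this information. Thus, for $\ell<1$, no method comes within any power of $\log n$ of the parametric rate, although the loss is smaller than every power of $n$. To our knowledge, neither the threshold nor these rates have been obtained before.

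Section 2 describes the model and Section 3 the estimator. Section 4 gives the results for gamma regression, and Section 5 treats three other families. Section 6 lists what remains open. The proofs are in the appendices.

## 2 Setup

We observe $n$ independent copies of $(X,\delta,\delta Y)$, where $X$ has density $p$ on $\mathcal X=[0,1]^2$. The response model is

$$
\mathrm{pr}(\delta=1\mid x,y)=\frac{\exp\{\phi x_1+g(y)\}}{1+\exp\{\phi x_1+g(y)\}}. \tag{2}
$$

Let $\mathcal M$ be the set of $(\phi,g)$ with $|\phi|\le B$, $g$ measurable and $\sup|g|\le B$. Write $h=e^{-g}$ and $\mathcal H=\{h:e^{-B}\le h\le e^B\}$.

The respondents have density $f(y\mid x,\delta=1)=f\{y;\lambda(x)\}$, where $f(y;\lambda)=f_0(y;\lambda)/Z(\lambda)$ and $\lambda=(\alpha,\beta)\in\Omega$. Until Section 5, this is the gamma family:

$$
f_0(y;\lambda)=y^{\alpha-1}e^{-\beta y},\qquad Z(\lambda)=\Gamma(\alpha)\beta^{-\alpha},\qquad \Omega=(0,\infty)^2 .
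$$

The link is canonical or logarithmic, that is,

$$
(\alpha,\beta)=\eta_0+\eta_1x_1+\eta_2x_2\qquad\text{or}\qquad(\log\alpha,\log\beta)=\eta_0+\eta_1x_1+\eta_2x_2,
$$

with linearly independent $\eta_1,\eta_2\in\mathbb R^2$. The second choice is the usual model with log-linear mean and dispersion (Smyth, 1989).

Put $\Lambda=\lambda(\mathcal X)$. Since $\lambda(\cdot)$ is one-to-one, we identify functions of $x$ with functions of $\lambda$. In particular,

$$
x_1=c_0+c_1\alpha+c_2\beta\qquad\text{or}\qquad x_1=c_0+c_1\log\alpha+c_2\log\beta, \tag{3}
$$

with $(c_1,c_2)\ne0$. This defines $x_1$ on all of $\Omega$. The shape depends on the instrument exactly when $c_2\neq0$.

For bounded $k$, let $Hk(\lambda)=\int k(y)f(y;\lambda)\,dy$. Let $\pi(x)=\mathrm{pr}(\delta=1\mid x)$ and $\rho=(1-\pi)/\pi$. Bayes' rule gives

$$
\rho=e^{-\phi x_1}Hh. \tag{4}
$$

Conversely, given $(p,\eta,\phi,g)$, define $\pi$ by (4). Then $p(x)\pi(x)f\{y;\lambda(x)\}\{e^{-\phi x_1}h(y)\}^{1-\delta}$ is a joint density satisfying (2). Hence $(\phi,g)$ affects the observed data only through $\pi$.

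The model is identified. Suppose that $e^{-\phi x_1}Hh=e^{-\phi'x_1}Hh'$ on $\Lambda$. By analyticity, this holds on $\Omega$. There $Hh/Hh'$ lies in $[e^{-2B},e^{2B}]$ while $x_1$ is unbounded, so $\phi=\phi'$. Uniqueness of Laplace transforms then gives $h=h'$ almost everywhere.

Let $\partial_\beta$ denote differentiation at fixed $\alpha$. The nonrespondents have density $hf/Hh$, so $E(Y\mid x,\delta=0)=\alpha/\beta-\partial_\beta\log Hh$. This is a form of Tweedie's formula (Efron, 2011). Using (4) and $(1-\pi)\partial_\beta\log\rho=-\partial_\beta\log\pi$, we get

$$
\theta=\xi-\phi\zeta,\qquad \xi=E(\alpha/\beta+\partial_\beta\log\pi),\qquad \zeta=E\{(1-\delta)\partial_\beta x_1\}. \tag{5}
$$

## 3 Proposed method

Fix a bounded weight $w\geq0$ on $\mathcal X$, and write $\langle u,v\rangle=\int_{\mathcal X}uvw\,dx$ and $\|u\|^2=\langle u,u\rangle$.

By (4), a small change in $\phi$ can be offset by a change in $h$ to the extent that $x_1Hh$ can be approximated by functions $Hk$. We therefore look for a contrast that detects $x_1Hh$ and nearly annihilates $Hk$ whenever $k$ has moderate size. Exact annihilation of an unknown function is the idea of functional differencing (Bonhomme, 2012). Choosing an approximate contrast by a convex problem follows Donoho (1994).

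Split the sample into two halves. Let $\mathcal P_D$ be the polynomials of degree at most $D=\lceil(\log n)^2\rceil$ in each of $x_1,x_2$.

*Step 1.* Regress $\delta$ on $\mathcal P_D$ by least squares in each half. Call the fits $\tilde\pi$ and $\hat\pi$, and put $\tilde\rho=1/\tilde\pi-1$ and $\hat\rho=1/\hat\pi-1$. Let $\tilde\eta$ maximize the respondents' likelihood in the first half, and let $\tilde H$ be the corresponding operator.

*Step 2.* Let $(\tilde\phi,\tilde h)$ minimize $\|\tilde\rho-e^{-\phi x_1}\tilde Hh\|$ over $[-B,B]\times\mathcal H$.

*Step 3.* Let $\tilde k$ minimize $\|x_1\tilde H\tilde h-\tilde Hk\|$ subject to $\sup|k|\le n$. Put

$$
r=x_1\tilde H\tilde h-\tilde H\tilde k,\qquad a=r/\langle r,x_1\tilde H\tilde h\rangle .
$$

*Step 4.* Set

$$
\hat\phi=\tilde\phi-\langle a,e^{\tilde\phi x_1}\hat\rho\rangle,\qquad \hat\theta=\hat\xi-\hat\phi\hat\zeta .
$$

Here $\hat\xi$ and $\hat\zeta$ are the second-half averages of the integrands in (5), evaluated at $(\tilde\eta,\tilde\pi)$.

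If a step is undefined, we return zero. This has probability tending to zero wherever we claim an upper bound.

## 4 Asymptotic Theory

We use the following conditions. The last one is needed only for the mean.

**(C1)** $(\phi,g)\in\mathcal M$, and $B>0$ is known.

**(C2)** The vectors $\eta_1,\eta_2$ are linearly independent. The likelihood in Step 1 is maximized over a known compact set that contains $\eta$ in its interior and on which $\lambda(\mathcal X)\subset\Omega$.

**(C3)** The ratio $p/w$ is bounded away from zero and infinity, and $w(x)\ge c\{x_1(1-x_1)x_2(1-x_2)\}^{\gamma_0}$ for some $c>0$ and $\gamma_0\ge0$.

**(C4)** Extended by zero to $\mathbb R^2$, the density $p$ has a weak derivative $\dot p$ in the direction along which $\alpha(x)$ is constant, and $\int\dot p^2/p<\infty$.

If $p$ is bounded away from zero and infinity, (C3) holds with $w=1$. Example (1) satisfies (C3) with $w=x_1^2(1-x_1)^2$, and it also satisfies (C4).

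We hold $(\eta,p)$ fixed. All $O_p$ statements are uniform over $\mathcal M$. The positive constants $c,C$ may change from line to line and may depend on $(B,\eta,p,w)$.

Our lower bounds are local and use only analytic perturbations. Let $\mathcal A$ be the Banach space of bounded holomorphic functions on $\{\operatorname{Re}y>0\}$ that are real on $(0,\infty)$, with the supremum norm $\|\cdot\|_{\mathcal A}$. Call $(\phi,g)$ *interior* if $|\phi|<B$ and $\sup|g|<B$.

We call $r_n$ a *lower bound* for a parameter at an interior point $(\phi,g)$ if there are $c>0$ and $(\phi_n,g_n)\in\mathcal M$ such that:

- $\phi_n\to\phi$ and $\|e^{-g_n}-e^{-g}\|_{\mathcal A}\to0$;
- for large $n$, every estimator has error at least $cr_n$ with probability at least $1/3$ under one of $(\phi,g)$ and $(\phi_n,g_n)$.

The estimator here may use $\eta$ and $p$. We say that *root-$n$ estimation is impossible* if every interior point has a lower bound with $\sqrt n\,r_n\to\infty$.

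The first lemma reduces the problem to one of approximation. Define

$$
\Delta(R)=\inf\{\|Hk-x_1Hh\|:\ \sup|k|\le R,\ h\in\mathcal H\}.
$$

**Lemma 1.** *Assume (C1)–(C3).*

*(i) If $\Delta(R)\ge cR^{-1/10}$ for $R\ge1$, then $\hat\phi-\phi=O_p\{n^{-1/2}/\Delta(n)\}$.*

*(ii) Let $(\phi,g)$ be interior. Suppose that, for large $n$, some $k_n\in\mathcal A$ satisfies $\|k_n\|_{\mathcal A}\le n^{1/4}$ and $\|Hk_n-x_1Hh\|\le d_n$, where $n^{-1/8}\le d_n\le C$. Then $n^{-1/2}/d_n$ is a lower bound for $\phi$ at $(\phi,g)$.*

Lemma 1 is proved in Appendix A. The approximation problem is governed by

$$
\ell=\max\{\alpha-\alpha':(\alpha,\beta)\in\Lambda,\ (\alpha',\beta)\in\Lambda\}.
$$

We call the design *critical rectangular* if $\Lambda=I\times[\beta_0,\beta_1]$ for an interval $I$ of length one, and $w$ is bounded away from zero on some band $I\times[b_0,b_1]\subset\Lambda$ with $b_0<b_1$. Example (1) with $\ell=1$ is of this kind.

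**Lemma 2.** *In the gamma model under (C2)–(C3), the following hold for large $R$.*

*(i) For every $\ell$, we have $\Delta(R)\ge e^{-C\sqrt{\log R}}$. If $\ell>1$, then $\Delta(R)\ge c$. For a critical rectangular design, $\Delta(R)\ge c(\log R)^{-1/2}$.*

*(ii) For $h\in\mathcal H$, let $d_h(R)=\inf\{\|Hk-x_1Hh\|:k\in\mathcal A,\ \|k\|_{\mathcal A}\le R\}$. If $\ell<1$, then $d_h(R)\le e^{-c\sqrt{\log R}}$. If $\ell=1$, then $d_h(R)\to0$. For a critical rectangular design, $d_h(R)\le C(\log R)^{-1/2}$.*

The two parts are proved in Appendices B and C. The threshold comes from a mixture identity. Fix $b>\max_\Lambda\beta$. Expanding $e^{(b-\beta)y}$ in powers of $y$ gives

$$
Hk(\alpha,\beta)=\sum_{j\ge0}\nu_j(\alpha,\beta)\,Hk(\alpha+j,b),\qquad
\nu_j=\frac{\Gamma(\alpha+j)}{j!\,\Gamma(\alpha)}\Big(\frac\beta b\Big)^\alpha\Big(1-\frac\beta b\Big)^j. \tag{6}
$$

The $\nu_j$ are negative binomial probabilities, and $\nu_j\le Ce^{-cj}$ on $\Lambda$. If $\alpha$ ranges over an interval shorter than one, then $\alpha+j$ determines both $\alpha$ and $j$. The function $Hk(\cdot,b)$ of one variable can then imitate a function of two.

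**Theorem 3.** *In the gamma model with either link, assume (C1)–(C3).*

*(a) If $\ell>1$, then $\hat\phi-\phi=O_p(n^{-1/2})$, and $n^{-1/2}$ is a lower bound at every interior point.*

*(b) If $\ell=1$, root-$n$ estimation of $\phi$ is impossible. For a critical rectangular design, $\hat\phi-\phi=O_p\{(\log n/n)^{1/2}\}$, and $(\log n/n)^{1/2}$ is a lower bound at every interior point.*

*(c) If $\ell<1$, then $\hat\phi-\phi=O_p(n^{-1/2}e^{C\sqrt{\log n}})$, and $n^{-1/2}e^{c\sqrt{\log n}}$ is a lower bound at every interior point.*

The upper bounds follow from Lemmas 1(i) and 2(i). The lower bounds follow from Lemmas 1(ii) and 2(ii) with $R=n^{1/4}$ and $d_n=\max\{2d_h(R),n^{-1/8}\}$. In case (a), take $k_n=0$ instead.

**Theorem 4.** *In the gamma model with either link, assume (C1)–(C3), and suppose that the shape depends on $x_2$. Then part (c) of Theorem 3 holds with $(\hat\theta,\theta)$ in place of $(\hat\phi,\phi)$. If (C4) also holds, then so does part (b), and $\hat\theta-\theta=O_p(n^{-1/2})$ when $\ell>1$.*

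A local lower bound does not by itself exclude root-$n$ convergence at each fixed parameter value. The next result does. Let $\mathcal M_{\mathcal A}$ be the set of interior points with $h\in\mathcal A$, viewed as an open subset of $\mathbb R\times\mathcal A$.

**Corollary 5.** *Whenever root-$n$ estimation of $\phi$ or $\theta$ is impossible, any given sequence of estimators of that parameter has error $O_p(n^{-1/2})$ only at a set of points of first Baire category in $\mathcal M_{\mathcal A}$.*

Theorem 4 and Corollary 5 are proved in Appendix D.

**Remark 1.** The condition that Sang and Morikawa (2018, Section 4) place on the respondents' model is regularity of its maximum likelihood estimator, which does not involve $\ell$. For $\ell\le1$, Corollary 5 shows that their root-$n$ conclusion for $\phi$ fails at a generic $(\phi,g)$ with $g$ analytic, whichever estimator is used. Under the conditions of Theorem 4, the same is true for the mean.

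## 5 Other outcome models

The estimator $\hat\phi$ is defined in the same way for the following families.

| Family | $f_0(y;\lambda)$ | Range of $y$ | $\Omega$ |
|---|---|---|---|
| Beta | $y^{\alpha-1}(1-y)^{\beta-1}$ | $(0,1)$ | $(0,\infty)^2$ |
| Normal | $e^{\alpha y-\beta y^2}$ | $\mathbb R$ | $\mathbb R\times(0,\infty)$ |
| Inverse Gaussian | $y^{-3/2}e^{-\alpha/y-\beta y}$ | $(0,\infty)$ | $(0,\infty)^2$ |

**Theorem 6.** *Assume (C1)–(C3) and the canonical link.*

*(a) In the normal and inverse Gaussian models, $\hat\phi-\phi=O_p(n^{-1/2})$.*

*(b) In the beta model, $\hat\phi-\phi=O_p(n^{-1/2})$ if the interior of $\Lambda$ contains three points $(\alpha,\beta)$, $(\alpha+1,\beta)$ and $(\alpha,\beta+1)$. Otherwise root-$n$ estimation of $\phi$ is impossible, and Corollary 5 applies.*

The proof is in Appendix E. In each family, the functions $Z\cdot Hk$ satisfy a linear equation that does not involve $k$. For the normal and inverse Gaussian families it is a differential equation, which is visible on any open set. For the gamma and beta families it contains unit shifts, and the design must be wide enough to contain them.

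## 6 Discussion

In the models studied here, identification, bounded response odds and a correct regression for the respondents do not suffice for root-$n$ estimation. The missing condition concerns only $\Lambda$, so it can be examined from the fitted regression before any response model is estimated.

We have not matched the constants $c$ and $C$ in Theorem 3(c). We also have not determined the exact rate for nonrectangular gamma designs with $\ell=1$, or for beta designs that fail the condition of Theorem 6(b). Our results concern two covariates and a correctly specified regression. With more covariates, units that share $\lambda(x)$ but differ in $x_1$ can supply further information about $\phi$.

## Appendix A. Proof of Lemma 1

This appendix applies to all four families. Write $\epsilon_n=n^{-1/2}(\log n)^C$.

*Step 1: preliminary estimators.* Each $Hk$ extends holomorphically, with bound $C\sup|k|$, to a fixed complex neighbourhood of a square slightly larger than $\mathcal X$. The same is true of $\pi$, with bound $C$, and $\pi$ is bounded away from 0 and 1 on $\mathcal X$. Truncating the tensor Chebyshev series approximates any such function by an element of $\mathcal P_D$. The $C^1$ error on the larger square is at most $Ce^{-cD}$ times the bound.

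For $q\in\mathcal P_D$, Markov's inequality gives $\sup_{\mathcal X}|\nabla q|\le CD^2\sup_{\mathcal X}|q|$. So $|q|$ exceeds half its maximum on a square of side $cD^{-2}$ in $\mathcal X$. By (C3),

$$
\|q\|_{C^1(\mathcal X)}\le CD^C\|q\|. \tag{A.1}
$$

We now use the standard series argument (Newey, 1997). Take a basis of $\mathcal P_D$ that is orthonormal in $L^2(p)$. By (A.1), its empirical Gram matrix differs from the identity by $O_p(D^Cn^{-1/2})$. When this difference is below $1/2$, the noise in the fitted coefficients has conditional mean zero and covariance at most $C/n$ times the identity. The approximation error contributes $o(n^{-1})$. Therefore

$$
\|\hat\pi-\pi\|_{C^1}=O_p(\epsilon_n),\qquad \langle v,\hat\pi-\pi\rangle=O_p(n^{-1/2}\|v\|) \tag{A.2}
$$

for any $v$ independent of the second half. The corresponding statements hold for $\tilde\pi$.

The respondents' log-likelihood is Lipschitz in $\eta$, with a constant of bounded second moment. Its expectation falls by at least $c|\eta'-\eta|^2$ at $\eta'$, uniformly over $\mathcal M$. The usual rate theorem for Lipschitz criteria (van der Vaart, 1998, Theorem 5.52 and Corollary 5.53) gives $\tilde\eta-\eta=O_p(n^{-1/2})$. Hence $\sup_{h\in\mathcal H}\|\tilde Hh-Hh\|=O_p(n^{-1/2})$.

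*Step 2: the initial value.* Put $t=\tilde\phi-\phi$. The definition of $(\tilde\phi,\tilde h)$ gives

$$
\|H\tilde h-e^{tx_1}Hh\|=O_p(\epsilon_n). \tag{A.3}
$$

The set $\mathcal H$ is weak-$*$ compact, and $H$ is continuous from it to the norm $\|\cdot\|$ by dominated convergence. By the identification argument of Section 2, the left side of (A.3) can vanish only if $t=0$. Compactness gives $t=o_p(1)$.

Expanding $e^{tx_1}$ now yields

$$
c|t|^{11/10}\le|t|\,\Delta(e^B/|t|)\le\|H(\tilde h-h)-tx_1Hh\|\le O_p(\epsilon_n)+Ct^2 .
$$

Thus $t$ and $\|H\tilde h-Hh\|$ are both $O_p(n^{-2/5})$.

*Step 3: the contrast.* There is an affine map $\tau$, within $O_p(n^{-1/2})$ of the identity, such that $\tilde Hk=(Hk)\circ\tau$ for every $k$. Put $u=x_1H\tilde h-H\tilde k$. Then $\|u\|\ge\Delta(n)$ and $\|r-u\circ\tau\|=O_p(n^{-1/2})$.

Choose $q\in\mathcal P_D$ within $1/n$ of $u$ on the larger square. Taylor's formula, Markov's inequality and (A.1) give $\|q\circ\tau-q\|=o_p(1)\|q\|$. It follows that $\|r\|\ge\Delta(n)/2$ with probability tending to one.

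The optimality condition for $\tilde k$ is $\langle r,\tilde Hk\rangle\le\langle r,\tilde H\tilde k\rangle$ whenever $\sup|k|\le n$. Hence

$$
\langle r,x_1\tilde H\tilde h\rangle=\|r\|^2+n\sup_{\sup|k|\le1}|\langle r,\tilde Hk\rangle| .
$$

Consequently $\|a\|\le2/\Delta(n)$ and $|\langle a,\tilde Hh\rangle|\le e^B/n$.

*Step 4: part (i).* By Steps 1 and 2,

$$
e^{\tilde\phi x_1}\rho=e^{tx_1}Hh=\tilde Hh+tx_1\tilde H\tilde h+O_p(n^{-1/2})
$$

in norm. So $\langle a,e^{\tilde\phi x_1}\rho\rangle=t+O_p\{n^{-1/2}/\Delta(n)\}$.

Also $\hat\rho-\rho=-(\hat\pi-\pi)/\pi^2+O_p(\epsilon_n^2)$ uniformly on $\mathcal X$. Apply (A.2) with $v=ae^{\tilde\phi x_1}/\pi^2$, which depends only on the first half. This proves (i).

*Step 5: part (ii).* For $0<\kappa\le1$, put

$$
t_n=\kappa n^{-1/2}/d_n,\qquad \phi_n=\phi+t_n,\qquad h_n=h+t_nk_n .
$$

Then $t_n\le\kappa n^{-3/8}$ and $\|h_n-h\|_{\mathcal A}\le n^{-1/8}$, so $(\phi_n,-\log h_n)\in\mathcal M$ for large $n$. By (4),

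$$
\rho_n-\rho=e^{-\phi_nx_1}\{t_n(Hk_n-x_1Hh)+O(t_n^2)\},
$$

and therefore

$$
\|\pi_n-\pi\|\le C\kappa n^{-1/2}. \tag{A.4}
$$

The two observed-data laws differ only in the distribution of $\delta$ given $X$. Their Kullback–Leibler divergence for $n$ observations is thus at most $C\kappa^2$. For small $\kappa$, their total variation distance is at most $1/3$. Every estimator then has error at least $t_n/2$ with probability at least $1/3$ under one of them. ∎

## Appendix B. Proof of Lemma 2(i)

Write $Lk=Z\cdot Hk=\int k f_0\,dy$. Up to constants, $\|u\|$ is at most the $L^2(\Lambda)$ norm of $Zu$. It is at least the $L^2$ norm of $Zu$ on any fixed compact subset of the interior $\Lambda^\circ$, or on the band of a critical rectangular design.

Define

$$
\mathcal DU(\alpha,\beta)=U(\alpha+1,\beta)+\partial_\beta U(\alpha,\beta).
$$

Then $\mathcal DLk=0$ for every bounded $k$. By (3), the function $W=\mathcal D(x_1Lh)$ equals $\int_0^\infty v_\alpha(y)e^{-\beta y}dy$, where

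$$
v_\alpha(y)=\begin{cases}(c_1y+c_2)y^{\alpha-1}h(y)&\text{(canonical link)},\\[2pt]
c_1\log(1+1/\alpha)\,y^\alpha h(y)+c_2\int_0^yt^{\alpha-1}h(t)\,dt&\text{(logarithmic link)}.\end{cases}
$$

There are $\kappa_1,\kappa_2\in\mathbb R$ and $\alpha_1,\alpha_2>0$, independent of $h\in\mathcal H$, such that

$$
v:=\kappa_1v_{\alpha_1}+\kappa_2v_{\alpha_2}\ge0,\qquad v(y)\ge c\ \text{ for }y\ge C. \tag{B.1}
$$

For the canonical link, take $v=c_2v_1+c_1v_2=(c_1y+c_2)^2h$. For the logarithmic link, take $v=\pm v_\alpha$. Any $\alpha$ works if $c_2=0$. Otherwise choose $\alpha$ so small that $e^{2B}|c_1|\alpha\log(1+1/\alpha)\le|c_2|/2$.

In particular, the analytic function $W$ does not vanish on any nonempty open subset of $\Omega$.

### B.1 The case $\ell>1$

On the link scale, $\Lambda$ is convex. Hence $\Lambda^\circ\cap\{\Lambda^\circ-(1,0)\}$ is nonempty. If $x_1Hh$ were a norm limit of functions $Hk$, then $W=0$ on this open set in the sense of distributions, a contradiction.

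The distance from $x_1Hh$ to the closure of the range of $H$ is therefore positive. It is a weak-$*$ continuous function of $h\in\mathcal H$, so it is bounded below. Thus $\Delta(R)\ge c$.

### B.2 Critical rectangular designs

Let $I=[\alpha_0,\alpha_0+1]$. Since $\Lambda$ is a rectangle, $c_1c_2=0$. Thus $W$ has constant sign and $|W|\ge c$ on $\Lambda$.

Suppose that $\sup|k|\le e^M$. Put $U=Lk-x_1Lh$ and $\varepsilon=\|Hk-x_1Hh\|$. Take a smooth probability density $\psi$ supported in $(b_0,b_1)$, and define

$$
G(z)=\int U(z,\beta)\psi(\beta)\,d\beta,\qquad J(\alpha)=\int W(\alpha,\beta)\psi(\beta)\,d\beta .
$$

Since $\mathcal DU=-W$, we have $G(\alpha+1)=-J(\alpha)+\int U(\alpha,\beta)\psi'(\beta)\,d\beta$. So $G$ is within $C\varepsilon$, in $L^2(\alpha_0,\alpha_0+2)$, of the function $F$ that equals $0$ on $I$ and $-J(\cdot-1)$ on $I+1$.

The function $G$ is holomorphic and bounded by $Ce^M$ in a fixed neighbourhood of $[\alpha_0,\alpha_0+2]$. It is therefore within $Ce^{-M}$ on that interval of a polynomial $Q$ of degree $N=\lceil CM\rceil$.

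Substitute $z=\alpha_0+1+\cos t$ for $0<t<\pi$. Then $Q(z)\sin t$ is a sine polynomial of degree at most $N+1$. Two integrations by parts give

$$
\Big|\int_0^\pi F(z)\sin t\,\sin mt\,dt\Big|=|J(\alpha_0)|/m+O(m^{-2})\qquad(m\text{ even}).
$$

Using $\sin^2t\le\sin t$ and Parseval's identity, we obtain $\|Q-F\|_{L^2(dz)}^2\ge c/N$ for large $N$. Hence $\varepsilon\ge cM^{-1/2}$ for large $M$.

### B.3 The bound for every $\ell$

We use the following form of the two-constants theorem. Let $O\subset\mathbb C$ be a bounded domain containing a compact set $E$ and a nondegenerate compact real interval $I$. There are $C$ and $\gamma\in(0,1)$ such that every bounded holomorphic $F$ on $O$ satisfies

$$
\sup_E|F|\le C\|F\|_{L^2(I)}^{\gamma}\big(\sup_O|F|\big)^{1-\gamma}. \tag{B.2}
$$

The classical statement has $\sup_I|F|$ in place of the $L^2$ norm. Cauchy's bound on $F'$ gives $\sup_I|F|\le C\|F\|_{L^2(I)}^{2/3}(\sup_O|F|)^{1/3}$, and (B.2) follows.

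Fix $I\times[b_0,b_1]\subset\Lambda^\circ$, where $I$ has left endpoint $\alpha_0$ and length at most one. Let $K$ be a large integer and suppose that $\sup|k|\le e^{K^2}$. Define $U$ and $\varepsilon$ as in B.2. We must show that $\varepsilon\ge e^{-CK}$, and we may assume $\varepsilon\le1$.

*Step 1: passing to large shapes.* Let $\psi$ be the density of $b_0$ plus $4K$ independent uniform variables on $[0,(b_1-b_0)/(4K)]$. Put $\omega(y)=\int\psi(\beta)e^{-\beta y}d\beta$, so that $e^{-b_1y}\le\omega(y)\le e^{-b_0y}$. For $0\le j\le3K$,

$$
\sup|\psi^{(j)}|\le(CK)^{j+1},\qquad \int\psi^{(j)}(\beta)e^{-\beta y}d\beta=y^j\omega(y).
$$

Define

$$
G(z)=K^{-z}\int_0^\infty k(y)y^{z-1}\omega(y)\,dy,\qquad F_j(\alpha)=K^{-\alpha-j}\int U(\alpha,\beta)\psi^{(j)}(\beta)\,d\beta .
$$

Then $|G|\le e^{CK^2}$ on the disc $|z-2K|\le K$. The difference $G(\alpha+j)-F_j(\alpha)$ equals $K^{-\alpha-j}\int x_1Lh\,\psi^{(j)}d\beta$, which does not involve $k$. Consequently

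$$
\|F_j\|_{L^2(I)}\le\varepsilon e^{CK},\qquad |G(\alpha+j)-F_j(\alpha)|\le e^{CK}. \tag{B.3}
$$

The second bound holds on any fixed compact subset of $\{\operatorname{Re}\alpha>0\}$. In particular, $\|G\|_{L^2(I+j)}\le e^{C_1K}$ for $0\le j\le3K$.

*Step 2: improving $e^{CK^2}$ to $e^{CK}$.* Let $V=\log^+(e^{-C_1K}|G|)$. It is subharmonic, and $0\le V\le CK^2$ on the disc. Let $m(t)$ be its maximum on the real interval $[2K-t,2K+t]$.

If $x$ is in this interval, $d>0$, $t+d\le K$ and $z$ is in the disc, then

$$
V(z)\le m(t+d)+CK^2|z-x|/d. \tag{B.4}
$$

This is trivial if $|z-x|\ge d$. Otherwise it follows from the maximum principle in a half-disc of radius $d$ about $x$, whose arc has harmonic measure at most $C|z-x|/d$ at $z$.

Apply (B.2) to $e^{-C_1K}G$, with the interval $I+j$ and the discs of radii 1 and 2 about $\alpha_0+j$. For real $x$ with $|x-2K|\le K/2$, this gives

$$
V(x)\le C+(1-\gamma)\sup_{|z-x|\le3}V(z).
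$$

Together with (B.4), it yields

$$
m(t)\le(1-\gamma)m(t+d)+CK^2/d\qquad(t\le K/2,\ 0<d\le K/2).
$$

Start at $t=K/4$ and iterate with $d_i=K/(8i^2)$, whose sum is less than $K/4$. We obtain

$$
m(K/4)\le CK\sum_{i\ge1}i^2(1-\gamma)^{i-1}\le CK .
$$

Now (B.4), with $x=2K$, $t=0$ and $d=K/4$, gives $V(z)\le CK(1+|z-2K|)$.

*Step 3: using the equation.* Let $j\in\{2K,2K+1\}$. By Step 2 and (B.3), $|F_j|\le e^{CK}$ on any fixed compact subset of the right half-plane. By (B.2) and (B.3), there is $\gamma'>0$ such that $|F_j|\le\varepsilon^{\gamma'}e^{CK}$ at the points $\alpha_1,\alpha_2,\alpha_1+1,\alpha_2+1$.

On the other hand, integration by parts and $\mathcal DU=-W$ give

$$
F_{2K}(\alpha+1)-F_{2K+1}(\alpha)=-K^{-\alpha-2K-1}\int_0^\infty v_\alpha(y)y^{2K}\omega(y)\,dy .
$$

Combining these facts with (B.1),

$$
\varepsilon^{\gamma'}e^{CK}\ge K^{-2K}\int_K^{K+1}v(y)y^{2K}\omega(y)\,dy\ge ce^{-b_1(K+1)} .
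$$

Thus $\varepsilon\ge e^{-CK}$. Taking $K=\lceil\sqrt{\log R}\,\rceil$ completes the proof. ∎

## Appendix C. Proof of Lemma 2(ii)

We first show that $Hk(\cdot,b)$ can reproduce an entire function on a long interval. Here $k\in\mathcal A+i\mathcal A$, and its norm is the sum of the norms of its two components.

**Lemma 7.** *Let $T>0$ and $M\ge1$, and let $P$ be entire with $|P(z)|\le e^M$ for $|z|\le64T$. There is $k\in\mathcal A+i\mathcal A$ of norm at most $e^{CM}$, with $C$ absolute, such that*

$$
|Hk(z,b)-P(z)|\le e^{-M}\quad(0<z\le T),\qquad |Hk(z,b)|\le|P(z)|+e^{-M}\quad(z>0).
$$

*Proof.* Put $S=4T$ and $N=\lceil5M\rceil$. Let $Q$ be the Taylor polynomial of $P$ of degree $N$ at zero. Cauchy's estimates give $|P-Q|\le e^M2^{-N}$ and $|Q|\le2e^M$ for $|z|\le8S$. They also give $|Q(z)|\le2e^M\{z/(8S)\}^N$ for $z\ge8S$.

Define

$$
\chi(z)=(z+S)^{-4N}\sum_{i=0}^{2N}\binom{4N}{i}z^iS^{4N-i}.
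$$

For $z>0$, this is the probability of at most $2N$ successes in $4N$ trials with success probability $z/(z+S)$. Hence $0\le\chi\le1$. Chernoff's bound gives $1-\chi\le(16/25)^{2N}\le2^{-N}$ on $(0,T]$, and $\chi(z)\le(4S/z)^{2N}$ for $z\ge S$.

It follows that:

- $|Q\chi-P|\le2e^M2^{-N}$ on $(0,T]$;
- $|Q\chi|\le|P|+e^M2^{-N}$ on $(0,8S]$;
- $|Q\chi|\le2e^M4^{-N}$ on $[8S,\infty)$.

So $Q\chi$ satisfies both required inequalities, and it remains to write it as $Hk(\cdot,b)$.

The rational function $Q\chi$ vanishes at infinity and has its only pole at $-S$. Thus

$$
Q(z)\chi(z)=\sum_{i=1}^{4N}a_i\Big(\frac S{z+S}\Big)^i,\qquad |a_i|\le2e^M3^{4N},
$$

where the bound is Cauchy's estimate on $|z+S|=S$.

Let $V_i$ be a gamma variable with shape $i$ and scale $1/S$, and put $k_i(y)=E\exp\{-by(e^{V_i}-1)\}$. Then $\|k_i\|_{\mathcal A}\le1$ and

$$
Hk_i(z,b)=Ee^{-zV_i}=\{S/(z+S)\}^i .
$$

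Take $k=\sum_i a_ik_i$. ∎

The target $x_1Hh$ is real, so at the end of each construction below we keep only the component of $k$ in $\mathcal A$.

### C.1 The case $\ell<1$

We expand $u=x_1Lh$ on $\Lambda$ in the complex solutions $\exp(\alpha s-\beta e^s)$ of $\mathcal DU=0$. Such expansions are in the spirit of Ehrenpreis (1970). We need explicit bounds, which we derive directly.

*Step 1: a cutoff.* Choose an integer $A$ with $\Lambda\subset(0,A)^2$. Since $\ell<1$, there is an open set $O\supset\Lambda$ whose closure lies in $(0,A)^2$ and is disjoint from $\Lambda+(m,0)$ for every integer $m\ne0$.

For each integer $K\ge1$, there is $\chi_K\in C_c^\infty(O)$ that equals one near $\Lambda$ and whose derivatives of order $j\le K$ are bounded by $(CK)^j$ (Hörmander, 1990, Theorem 1.4.2).

By repeated integration in $\beta$, choose a real analytic $u_A$ on $\Omega$ with $(-\partial_\beta)^Au_A=u$. Put $\Psi=\chi_Ku_A$. By Leibniz's rule and Cauchy's estimates, its derivatives of order $j\le K$ are bounded by $C(CK)^j$, uniformly in $h$. On $\Lambda$,

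$$
u(\alpha,\beta)=\sum_{|m|\le A}(-\partial_\beta)^{A+m}\Psi(\alpha-m,\beta), \tag{C.1}
$$

because only the term $m=0$ is nonzero.

*Step 2: the expansion.* Let $\mathcal Y=(i\pi/A)(2\mathbb Z+1)$. The functions $e^{-\beta y}$ with $y\in\mathcal Y$ form an orthogonal basis of $L^2(0,A)$. Write $\Psi(\alpha,\beta)=\sum_{y\in\mathcal Y}\Psi_y(\alpha)e^{-\beta y}$. Since $\Psi$ is smooth and compactly supported in $(0,A)^2$, we may differentiate term by term. Then (C.1) becomes

$$
u(\alpha,\beta)=\sum_{y\in\mathcal Y}y^Ae^{-\beta y}\sum_{m\in\mathbb Z}y^m\Psi_y(\alpha-m).
$$

Apply Poisson summation to $e^{-\alpha\log y}\Psi_y(\alpha)$, for any fixed value of $\log y$. This gives, on $\Lambda$,

$$
u(\alpha,\beta)=\sum_{s:\,e^s\in\mathcal Y}a_s\exp(\alpha s-\beta e^s),\qquad
a_s=\frac{e^{As}}A\iint\Psi(\alpha',\beta')\exp(-\alpha's+\beta'e^s)\,d\alpha'd\beta' . \tag{C.2}
$$

Put $N_s=|s|+|e^s|$. For $T\ge1$, at most $CT^2$ indices have $N_s\le T$. The exponential in the integral is uniformly bounded, because $e^s$ is purely imaginary and $|e^s|\ge\pi/A$.

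Integrate by parts $K$ times, in $\alpha'$ if $|s|\ge|e^s|$ and in $\beta'$ otherwise. Together with the trivial bound, this gives

$$
|a_s|\le CN_s^A\min\{1,(CK/N_s)^K\}.
$$

Also $|\exp(\alpha s-\beta e^s)|\le CN_s^A$ on $\Lambda$. Summing over dyadic ranges of $N_s$ shows that the terms of (C.2) with $N_s>C_2K$ contribute at most $e^{-K}$, for a fixed $C_2$ and all large $K$.

*Step 3: replacing each remaining term.* Let $N_s\le C_2K$, and put

$$
E_s(\lambda)=\exp(\alpha s-\beta e^s)/Z(\lambda),\qquad P(z)=E_s(z,b)=b^z\exp(zs-be^s)/\Gamma(z).
$$

The expansion that proves (6) also gives $E_s(\alpha,\beta)=\sum_j\nu_jP(\alpha+j)$.

For $x,z>0$, restricting the gamma integral to $[x,x+1]$ gives $x^z/\Gamma(z)\le(x+1)e^{x+1}$. Hence $|P(z)|\le e^{C_3K}$ for all $z>0$.

Take $T=C_4K$. The entire function $1/\Gamma$ is bounded by $C\exp\{C|z|\log(2+|z|)\}$, so $|P|\le e^M$ on $|z|\le64T$ with $M=CK^2$. Lemma 7 gives $k_s$ of norm at most $e^{CK^2}$. By (6), on $\Lambda$,

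$$
|Hk_s-E_s|\le e^{-M}+C\sum_{j>T-A}e^{-cj}(2e^{C_3K}+1)\le e^{-2K},
$$

provided that $C_4$ and $K$ are large.

Finally, let $k=\sum_{N_s\le C_2K}a_sk_s$. Its norm is at most $e^{CK^2}$, and

$$
\sup_\Lambda|Hk-x_1Hh|\le Ce^{-K}+CK^{A+2}e^{-2K}\le Ce^{-K}.
$$

Taking $K=\lfloor c\sqrt{\log R}\rfloor$ proves the claim.

### C.2 Critical rectangular designs

Let $I=[\alpha_0,\alpha_0+1]$. For $\alpha$ in a complex neighbourhood of $I$ and $|\beta-b|<b$, the function $u=x_1Lh$ is holomorphic and bounded by $C(\operatorname{Re}\beta)^{-C}$.

Write $u=\sum_ju_j(\alpha)(1-\beta/b)^j$. Cauchy's estimate on $|1-\beta/b|=1-1/(j+2)$ bounds $u_j$ by $C(j+1)^C$. Therefore

$$
x_1Hh=\sum_{j\ge0}\nu_j\,t_j(\alpha),\qquad t_j(\alpha)=\frac{u_j(\alpha)\,b^\alpha j!}{\Gamma(\alpha+j)},\qquad \|t_j\|_{C^1(I)}\le C(j+1)^C. \tag{C.3}
$$

Let $M$ be large and $J=\lceil(\log M)^2\rceil$. For $j\le J$, let $F_j(z)$ equal $t_j(z-j)$ on $I+j$ and zero elsewhere. Put $T_j=\alpha_0+j+2$ and

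$$
P_j(z)=\int F_j(x)\frac{\sin\{M(z-x)/T_j\}}{\pi(z-x)}\,dx .
$$

The function $P_j$ is entire and has the following properties.

- It is bounded by $e^{CM}$ on $|z|\le64T_j$.
- It satisfies $\|P_j-F_j\|_{L^2(\mathbb R)}\le C(j+1)^CM^{-1/2}$. Indeed, the Fourier transform of $F_j$ at frequency $\sigma$ is at most $C(j+1)^C/|\sigma|$, and $P_j$ keeps the frequencies up to $M/T_j$.
- It satisfies $|P_j(z)|\le C(j+1)^C/M$ for real $z$ at distance at least one from $I+j$, by one integration by parts.

Apply Lemma 7 to $P_j$ with $T=T_j$ and with $CM$ in place of $M$. Call the result $k_j$, and put $e_j=Hk_j(\cdot,b)-F_j$.

If $|i-j|\le1$, then $I+i\subset(0,T_j]$, so $\|e_j\|_{L^2(I+i)}\le C(j+1)^CM^{-1/2}$. For all other $i\ge0$, we have $|e_j|\le C(j+1)^C/M$ on $I+i$.

Let $k=\sum_{j\le J}k_j$, which has norm at most $e^{CM}$. By (6) and (C.3), almost everywhere on $\Lambda$,

$$
Hk-x_1Hh=\sum_{j\le J}\sum_{i\ge0}\nu_i\,e_j(\alpha+i)-\sum_{j>J}\nu_j\,t_j(\alpha).
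$$

Its norm is at most

$$
CM^{-1/2}\sum_{j\geq0}(j+1)^Ce^{-cj}+CJ^C/M+C\sum_{j>J}(j+1)^Ce^{-cj}\le CM^{-1/2}.
$$

Take $M=c\log R$.

### C.3 General designs with $\ell=1$

It suffices to show that $H\mathcal A$ is dense in $L^2(w)$. Suppose that some nonzero function is orthogonal to it. Test against $k(y)=e^{-ty}$ for $t\ge0$, change variables, and use uniqueness of Laplace transforms. We obtain a nonzero $\mu\in L^2(\mathbb R^2)$, vanishing outside $\Lambda$, with

$$
\int\mu(\lambda)f_0(y;\lambda)\,d\lambda=0\qquad\text{for all }y. \tag{C.4}
$$

The entire function $s\mapsto\int\mu(\lambda)\exp(\alpha s-\beta e^s)\,d\lambda$ vanishes on $\mathbb R$, and hence everywhere. Its values at $s=\log y+2\pi ij$ are the Fourier coefficients of a periodization in $\alpha$. So, for almost every $\alpha\in(0,1)$,

$$
\sum_my^m\int\mu(\alpha+m,\beta)e^{-\beta y}d\beta=0 .
$$

This holds first for rational $y>0$, and then for all $y>0$ by continuity.

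If $m_0$ is the smallest index for which $\mu(\alpha+m_0,\cdot)\ne0$, it follows that

$$
\mu(\alpha+m_0,\cdot)=-\sum_{m>m_0}\partial_\beta^{\,m-m_0}\mu(\alpha+m,\cdot) \tag{C.5}
$$

as distributions.

The sections $\{\beta:(\alpha+m,\beta)\in\Lambda\}$ are intervals. Except for finitely many $\alpha$, their interiors are disjoint. Otherwise two interior points of $\Lambda$ would have the same $\beta$ and shapes differing by a positive integer, which would give $\ell>1$.

The right side of (C.5) therefore vanishes in the interior of the section that carries the left side. Hence $\mu(\alpha+m_0,\cdot)=0$, contrary to the choice of $m_0$. So $\mu=0$ almost everywhere, a contradiction. ∎

## Appendix D. Proofs of Theorem 4 and Corollary 5

*Upper bounds.* We have $\hat\zeta-\zeta=O_p(n^{-1/2})$. Conditioning on the first half of the sample gives

$$
\hat\xi-\xi=\int p\,\partial_\beta(\log\tilde\pi-\log\pi)\,dx+O_p(n^{-1/2}),
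$$

which is $O_p(\epsilon_n)$ by (A.2).

In the $x$ coordinates, $\partial_\beta$ is a smooth multiple of the directional derivative in (C4). Under (C4), integration by parts therefore gives a fixed function $v$ with $\|v\|<\infty$ such that

$$
\int p\,\partial_\beta u\,dx=\langle v,u\rangle\qquad\text{for all }u\in C^1(\mathcal X). \tag{D.1}
$$

Since $\log\tilde\pi-\log\pi=(\tilde\pi-\pi)/\pi+O_p(\epsilon_n^2)$, (A.2) then gives $\hat\xi-\xi=O_p(n^{-1/2})$.

The upper bounds follow from (5) and Theorem 3. In case (c), we use $\epsilon_n=o(n^{-1/2}e^{c\sqrt{\log n}})$ in place of (C4).

*Lower bounds.* Take the alternatives in Step 5 of Appendix A. By (5),

$$
\theta_n-\theta=-t_n\zeta+(\xi_n-\xi)-\phi_n(\zeta_n-\zeta).
$$

Since $c_2\ne0$, the function $\partial_\beta x_1$ has constant sign, so $|\zeta|\ge c$. By (A.4), $\zeta_n-\zeta=O(n^{-1/2})$.

Polynomial approximation, (A.1) and (A.4) give $\|\pi_n-\pi\|_{C^1}=O(\epsilon_n)$. Hence $\xi_n-\xi=O(\epsilon_n)$, which is $o(t_n)$ in case (c). Under (C4), equation (D.1) improves this to $O(n^{-1/2})$, which is $o(t_n)$ in case (b).

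In both cases $|\theta_n-\theta|\ge ct_n$ for large $n$, and the same two-point argument applies. ∎

*Proof of Corollary 5.* Let $\vartheta$ be the parameter and $\check\vartheta_n$ the estimators. For positive integers $K$ and $N$, let $\mathcal F_{K,N}$ be the set of points of $\mathcal M_{\mathcal A}$ at which

$$
\mathrm{pr}(\sqrt n\,|\check\vartheta_n-\vartheta|\le K)\ge3/4\qquad\text{for all }n\ge N.
$$

This set is closed, because $\vartheta$ is continuous on $\mathcal M_{\mathcal A}$ and the law of $n$ observations is continuous in total variation.

At any point of $\mathcal F_{K,N}$, the alternatives in the definition of a lower bound converge to that point in $\mathcal M_{\mathcal A}$. Since $\sqrt n\,r_n\to\infty$, they eventually lie outside $\mathcal F_{K,N}$. So $\mathcal F_{K,N}$ is nowhere dense. Every point at which the error is $O_p(n^{-1/2})$ belongs to one of these countably many sets. ∎

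## Appendix E. Proof of Theorem 6

The identification argument of Section 2 and Lemma 1 apply without change. In each family, an operator $\mathcal D$ annihilates all functions $Lk=\int kf_0\,dy$.

| Family | $\mathcal DU$ | $W=\mathcal D(x_1Lh)$ |
|---|---|---|
| Normal | $\partial_\beta U+\partial_\alpha^2U$ | $L\{(2c_1y+c_2)h\}$ |
| Inverse Gaussian | $\partial_\alpha\partial_\beta U-U$ | $-L\{(c_1y+c_2/y)h\}$ |
| Beta | $U(\alpha+1,\beta)+U(\alpha,\beta+1)-U(\alpha,\beta)$ | $L[\{c_1y+c_2(1-y)\}h]$ |

By analyticity and uniqueness of Laplace transforms, $W$ does not vanish on any nonempty open subset of $\Omega$. In part (a), and under the three-point condition in part (b), the values of $U$ on $\Lambda^\circ$ determine $\mathcal DU$ on a nonempty open set. The argument of B.1 gives $\Delta(R)\ge c$, and Lemma 1(i) gives the root-$n$ rate.

Now consider a beta design that fails the three-point condition. By Lemma 1(ii), it suffices to prove that $H\mathcal A$ is dense. As in C.3, we must show that (C.4) forces $\mu=0$.

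The entire function $F(s,t)=\int\mu(\lambda)e^{\alpha s+\beta t}d\lambda$ satisfies $F\{\log y,\log(1-y)\}=0$ for $0<y<1$. Analytic continuation in $y$ around 0 and 1 gives

$$
F\{\log y+2\pi ij,\ \log(1-y)+2\pi ij'\}=0\qquad(j,j'\in\mathbb Z).
$$

Periodizing in both coordinates, we find that for almost every $\lambda\in(0,1)^2$ the polynomial

$$
P_\lambda(u,v)=\sum_{m\in\mathbb Z_{\ge0}^2}\mu(\lambda+m)u^{m_1}v^{m_2}
$$

vanishes on the line $u+v=1$. It is therefore divisible by $1-u-v$.

The Newton polygon of a product is the Minkowski sum of the Newton polygons of its factors. Let $\mathcal T$ be the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. If $P_\lambda\ne0$, convexity of $\Lambda$ gives $\lambda+m+\mathcal T\subset\Lambda$ for some $m\in\mathbb Z^2$.

The set $\{\lambda':\lambda'+\mathcal T\subset\Lambda\}$ is convex. It has empty interior because the three-point condition fails, so it has measure zero. Hence $P_\lambda=0$ for almost every $\lambda$, and $\mu=0$. ∎
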